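# Download Quotas for Social Information Sharing When Users Remember

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that pools location-based information can steer its users to costly paths without payments, by withholding content from those on the cheap path. We ask what such content-restriction can achieve when users remember what they have been shown. We work in the stationary state of the dynamic model of Li, Courcoubetis and Duan, where information survives each time slot with probability $\gamma$, and take users to be identical and to maximise their long-run average payoff. We optimise over all time-invariant mechanisms whose offer of content is determined by the user's current path. On any number of parallel paths, an optimal mechanism reserves part of the new content and gives each trip a download quota proportional to its travel cost. On two paths with cost difference $c_H$, the least welfare cost of keeping a fraction $x$ of the users on the costly path, whenever this is feasible, is exactly
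$$c_H(1-\gamma)^2\sum_{m\ge1}\lceil mx\rceil\gamma^{m-1}.$$
This Hecke–Mahler series runs from the known cost of content-restriction ($\gamma\to0$) to that of side payments ($\gamma\to1$). The optimal two-path flow is always rational, and it can be made the unique stationary equilibrium flow at an arbitrarily small loss. Memory can defeat every mechanism in this class that shows the whole pool on the costly path, yet it never lowers the optimal welfare.

## I. Introduction

Navigation and review applications pool what their users observe while travelling, such as road conditions, prices and opening hours. The pool is richest when users spread over many paths, but each user prefers the cheapest one. Li, Courcoubetis and Duan [1] model this conflict as a content routing game and propose two remedies. Side payments attain the social optimum for identical users, but require billing. Content-restriction requires none: users on the high-cost path see the whole pool, and the others see a fraction of it. Its drawback is waste. If the detour costs $c_H$, then every user loses $c_H$, in travel or in withheld content, however few of them take the detour.

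In the dynamic model of [1], each piece of information stays valid from one slot to the next with probability $\gamma$. A user's payoff nevertheless depends only on the fraction of the pool shown to her in the current slot. In effect, she forgets what she saw yesterday even if it is still true. We ask what content-restriction can achieve if she remembers.

Memory has two opposite effects. A user can make one detour, copy the pool, and then stay on the cheap path for a long time. On the other hand, what she still lacks is a record of her past trips. A platform that keeps no accounts can use this record to make users take turns. We determine exactly how much this is worth.

The closest later work is that of S. Li and Duan [2], who design flow-dependent restriction for many paths and preference types, in a one-shot game with vanishing travel costs. Exchanging contributions for access also appears in peer-to-peer systems [3] and data exchange [4], and monetary pricing of ageing data is studied in [5]. Kocherlakota [6] explains money as a substitute for records of past behaviour, a role played here by a user's missing content. We know of no earlier analysis of content-restriction with users who retain content.

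The series in the abstract is classical. It gives the least $\delta$ for which the map $z\mapsto\gamma z+\delta \pmod 1$ has rotation number $x$; see [7], [8] and [9, Theorem 3]. The extremal properties of the associated balanced, or Sturmian, sequences are also well known [10], [11]. Our contribution is the mechanism design problem and its solution, including a lower bound valid for arbitrary menus of content.

For identical, patient users and time-invariant mechanisms that see only the current path, we obtain the following results.

- **Uncapped access fails.** On two paths, if the costly path offers the whole pool, its flow is $O(\sqrt{1-\gamma})$ for fixed costs, valuation and total information (Proposition 1).
- **Download quotas are optimal.** On $K$ paths, the least cost of a flow is the smallest possible peak of a user's exponentially averaged travel cost (Theorem 1).
- **The two-path problem has a closed form.** The cost is the series above, and every optimal flow is rational (Theorem 2). A slightly larger quota makes that flow the unique equilibrium, even under small differences in valuation (Proposition 3).
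- **Memory helps.** Optimal quotas do at least as well as restriction without memory, and lose at most $1-\gamma$ times the largest travel cost against the social optimum. When information is durable and slowly collected, the worst-case efficiency ratio can rise from about $1/K$ to about $1$ (Theorem 3).

Section II gives the model, and Section III proves that quotas are optimal. Section IV solves the two-path network. Section V compares efficiencies, Section VI treats impatient users, and Section VII concludes.

## II. System Model and Problem Formulation

We use the dynamic information model of [1, Section VIII-B] on $K\ge2$ parallel paths with travel costs $0=c_1<c_2\le\dots\le c_K$. Each path carries $N/K$ pieces of information. A unit mass of non-atomic users, each with valuation $\theta>0$ per piece, travels once per slot. A flow $x$ is a probability vector on the paths. Its mean travel cost is $c\cdot x$, and we write
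$$c_{\max}(x)=\max\{c_k:x_k>0\}.$$
When $K=2$, we call the paths $L$ and $H$, put $c_H=c_2$, and identify a flow with its $H$-component.

In each slot, every piece in the pool stays valid with probability $\gamma\in(0,1)$, independently of everything else. The users on path $k$ then observe each piece on that path with probability $1-r^{x_k}$, where $r\in(0,1)$. Under a constant flow, the stationary size of the pool is
$$Q(x)=\frac NK\sum_k f(x_k),\qquad f(y)=\frac{1-r^y}{1-\gamma r^y}. \tag{1}$$
The derivative $f'(y)=(1-\gamma)\ln(1/r)\,r^y/(1-\gamma r^y)^2$ is positive and strictly decreasing. The social optimum is
$$SW^*=\max_x\{\theta Q(x)-c\cdot x\},$$
and $x^*$ denotes its maximiser.

### A. Content-restriction without Memory

In [1], a user on path $k$ sees a fraction $a_k\le1$ of the pool and receives $a_k\theta Q(x)-c_k$. All paths used in equilibrium give the same payoff. The best stationary welfare $SW_a$ therefore satisfies
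$$SW_a\le\max_x\{\theta Q(x)-c_{\max}(x)\}. \tag{2}$$
For two paths, [1] obtains $SW_a=\max\{\theta Q(0),\ \theta Q(1/2)-c_H\}$.

### B. Content-restriction with Memory

With memory, it matters which pieces are shown. In the stationary state, a mass $A=(1-\gamma)Q(x)$ of new pieces enters the pool in each slot. The planner labels them by points of $[0,A]$. As in (1), we work with expected masses, so a set of labels of measure $b$ has valid mass $b\gamma^j$ at age $j$.

A *package* is a sequence $(B_0,B_1,\dots)$ of measurable subsets of $[0,A]$. A user who takes it is shown, for every $j$, the valid pieces of age $j$ with labels in $B_j$.

**Definition 1.** A *mechanism* gives each path a nonempty menu of packages. In every slot, a user chooses a path and one package from its menu. The menus are the same for all users and all slots. They may depend on the stationary flow, which no single user can affect.

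This class includes showing a fixed part of the pool, showing a fresh sample in each slot, delaying content, withdrawing old content, and letting users choose among such offers. It excludes accounts, tokens, personal lotteries and calendar-dependent rules.

A *plan* specifies a user's path $k_t$ and package in every slot $t\ge1$. Her *backlog* $z_t\in[0,Q(x)]$ is the valid mass of the pieces that entered in slots $1,\dots,t$ and have not been shown to her by slot $t$. Thus $z_0=0$. We ignore pieces older than slot $1$, which die out geometrically.

Her payoff in slot $t$ is $\theta(Q(x)-z_t)-c_{k_t}$. She minimises her *loss*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T(\theta z_t+c_{k_t}).$$
Let $\ell$ be the infimum of the loss over all plans. A plan attaining it is *optimal*.

**Definition 2.** A flow $x$ is an *equilibrium* if there is a probability distribution on path sequences such that $\Pr(k_t=k)=x_k$ for all $t,k$, and almost every sequence belongs to an optimal plan. Its social welfare is $\theta Q(x)-\ell$.

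A user can always stay on path $1$, so $\ell\le\theta Q(x)$ and individual rationality holds. There is no budget to balance. Let $SW_q$ be the supremum of the social welfare over all mechanisms and their equilibria.

### C. Equilibrium under Uncapped Access

The mechanism of [1] shows the whole pool on the $H$-path. With memory, this limits the flow whatever the planner does on the $L$-path.

**Proposition 1.** *Let $K=2$. If the $H$-menu contains the whole pool, then every equilibrium satisfies*
$$x\le\sqrt{2(1-\gamma)\theta N/c_H}.$$

*Proof.* A user can take the $H$-path and copy the pool once every $T$ slots. In between, her backlog grows by at most $A$ per slot. Hence $\ell\le c_H/T+\theta A(T-1)/2$. Taking $T=\lceil\sqrt{2c_H/(\theta A)}\rceil$ gives $\ell\le\sqrt{2c_H\theta A}$. The loss includes the travel cost, so the reverse Fatou lemma gives $\ell\ge c_Hx$. Finally, $A\le(1-\gamma)N$. ∎

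For example, let $r=\gamma\to1$, so that $f(y)\to y/(1+y)$. For fixed $c_H<\theta N/12$, the design in [1] aims at $x=1/2$. With memory, every uncapped mechanism has $x\to0$.

## III. Download Quotas as Incentive

To avoid this collapse, the planner limits what a single detour can earn.

*Quota Mechanism:* In each slot, reserve a mass $\varepsilon\le A$ of the new pieces and make all others public. A user on path $k$ may download valid reserved pieces of her choice, of any age, up to a total mass $d_k$.

Under this mechanism every plan satisfies
$$z_t\ge\max\{0,\ \gamma z_{t-1}+\varepsilon-d_{k_t}\}. \tag{3}$$
Equality holds if the user downloads *greedily*, taking as much of her backlog as the quota allows.

### A. Turn-taking under Quotas

For a two-sided path sequence, define the exponentially averaged travel cost
$$e_t=(1-\gamma)\sum_{j\ge0}\gamma^jc_{k_{t-j}}
=(1-\gamma)^2\sum_{m\ge1}\gamma^{m-1}\big(c_{k_t}+\dots+c_{k_{t-m+1}}\big). \tag{4}$$
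A *rotation* for $x$ is a stationary random two-sided path sequence with $\Pr(k_0=k)=x_k$. It describes a way for the users to take turns. The *peak cost* of $x$ is
$$\Phi(x)=\inf\{v:\text{some rotation for }x\text{ has }e_0\le v\text{ almost surely}\}.$$
By stationarity, such a bound holds almost surely for all $e_t$ at once.

**Lemma 1.** *The infimum is attained, $\Phi$ is lower semicontinuous, and*
$$\max\{c\cdot x,\ (1-\gamma)c_{\max}(x)\}\le\Phi(x)\le\min\{c_{\max}(x),\ c\cdot x+(1-\gamma)c_{\max}(x)\}.$$

*Proof.* The function $e_0$ is continuous on the compact space $\{1,\dots,K\}^{\mathbb Z}$, and the shift-invariant laws on this space form a weakly compact set. Suppose $x^{(n)}\to x$, $v_n\to v$, and some rotation for $x^{(n)}$ has $\mathbb E(e_0-v_n)^+=0$. A weak limit point is then a rotation for $x$ with $\mathbb E(e_0-v)^+=0$. This proves the first two claims.

Every rotation has $\mathbb Ee_0=c\cdot x$ and, almost surely, $(1-\gamma)c_{k_0}\le e_0\le c_{\max}(x)$. This gives all bounds except the last.

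For the last we use the one-dimensional Steinitz rearrangement. Suppose first that every $nx_k$ is an integer. Order $nx_k$ copies of each path $k$ while tracking the running sum of the terms $c_k-c\cdot x$. Choose a negative term when the sum is positive, and a nonnegative term otherwise. Such a term is available because all the terms sum to zero. The running sum stays in $[-c\cdot x,\ c_{\max}(x)-c\cdot x]$.

Repeat this order periodically with a uniformly random phase. Any $m$ consecutive trips cost at most $m(c\cdot x)+c_{\max}(x)$, so (4) gives the bound. For general $x$, approximate by rational flows with the same support and use lower semicontinuity. ∎

A newly learned piece is worth $\theta/(1-\gamma)$ over its remaining life. We choose each quota so that, when fully used, it just repays the trip.

**Proposition 2.** *If $\Phi(x)\le\theta Q(x)$, then $x$ is an equilibrium with loss $\ell=\Phi(x)$ under the quota mechanism*
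$$\varepsilon=\frac{(1-\gamma)\Phi(x)}{\theta},\qquad d_k=\frac{(1-\gamma)c_k}{\theta}. \tag{5}$$

*Proof.* The hypothesis says that $\varepsilon\le A$. Summing (3) shows that every plan satisfies
$$\sum_{t=1}^T(\theta z_t+c_{k_t})\ge T\Phi(x)-\frac{\theta\gamma z_T}{1-\gamma}.$$
Since $z_T$ is bounded, $\ell\ge\Phi(x)$.

Now follow a rotation attaining $\Phi(x)$ and download greedily. The numbers $\bar z_t=(\Phi(x)-e_t)/\theta$ are nonnegative and satisfy $\bar z_t=\gamma\bar z_{t-1}+\varepsilon-d_{k_t}$. Induction from $z_0=0$ gives $z_t\le\bar z_t$. Thus
$$\theta z_t+c_{k_t}\le\Phi(x)+c_{k_t}-e_t=\Phi(x)+\frac{\gamma}{1-\gamma}(e_t-e_{t-1}).$$
The last term telescopes. The plan therefore has loss at most $\Phi(x)$ and is optimal. ∎

### B. Optimality of Quotas

Under a general mechanism, a user's state is the whole set of pieces she lacks, and a complicated menu could try to exploit it. The next lemma reduces this state to one number. It needs only one kind of deviation, in which the user repeats a finite block of her own plan forever.

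**Lemma 2.** *Take any mechanism and any optimal plan, and put $k_t=1$ for $t\le0$. Then*
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T(e_t-\ell)^+=0.$$

*Proof.* Let $G_t=t\ell-\sum_{s=1}^t(\theta z_s+c_{k_s})$. We first show that
$$G_t-G_u\le\frac{\theta\gamma z_t}{1-\gamma}\qquad(0\le u\le t). \tag{6}$$
This is clear for $u=t$. For $u<t$, consider the plan that repeats the choices of slots $u+1,\dots,t$ forever. It is feasible because the menus do not change.

Whether a piece has been shown depends only on its label and on the choices made since it entered. Hence the pieces entering during one copy of the block contribute at most $z_{u+i}$ to the backlog in the $i$th slot of that copy. They contribute at most $\gamma^jz_t$ in the $j$th slot after the copy ends. The trips in one copy and the pieces entering during it therefore cause a total loss of at most
$$\sum_{s=u+1}^t(\theta z_s+c_{k_s})+\frac{\theta\gamma z_t}{1-\gamma}.$$
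No plan has loss below $\ell$, so this quantity is at least $(t-u)\ell$. This proves (6).

Next put
$$g_t=\min_{0\le u\le t}G_u,\qquad \xi_t=g_{t-1}-g_t\ge0,\qquad b_t=\frac{G_t-g_t}{\gamma}\ge0.$$
By (6), $\theta z_t\ge(1-\gamma)b_t$. By definition, $\gamma(b_t-b_{t-1})=\ell-\theta z_t-c_{k_t}+\xi_t$. Together these give
$$0\le b_t\le\gamma b_{t-1}+\ell-c_{k_t}+\xi_t,\qquad b_0=0.$$
Unrolling this inequality and using $\ell\ge0$, we obtain
$$e_t\le\ell+(1-\gamma)\sum_{j=0}^{t-1}\gamma^j\xi_{t-j}.$$
Consequently,
$$\sum_{t=1}^T(e_t-\ell)^+\le\sum_{t=1}^T\xi_t=-g_T.$$
Optimality of the plan means that $\liminf G_t/t=0$, and so $g_T/T\to0$. ∎

**Theorem 1.** *A flow $x$ is an equilibrium of some mechanism in Definition 1 if and only if $\Phi(x)\le\theta Q(x)$. In that case, the least possible loss is $\Phi(x)$, and the quota mechanism (5) attains it. In particular,*
$$SW_q=\max_x\{\theta Q(x)-\Phi(x)\}. \tag{7}$$

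*Proof.* Let $x$ be an equilibrium of any mechanism. Extend its random path sequence by $k_t=1$ for $t\le0$. Let $\mu_T$ be the law of this sequence after a shift chosen uniformly from $1,\dots,T$.

Every weak limit point $\mu$ of $(\mu_T)$ is shift-invariant and has marginal $x$. Lemma 2 and bounded convergence give $\int(e_0-\ell)^+\,d\mu=0$. Therefore $\Phi(x)\le\ell\le\theta Q(x)$. Proposition 2 gives the converse.

The maximum in (7) exists by Lemma 1. It is at least $\theta Q(1,0,\dots,0)>0$, so every maximiser satisfies $\Phi(x)\le\theta Q(x)$. ∎

Comparing (7) with (2) shows what memory changes. Without it, everyone bears the cost of the most expensive trip. With it, that trip is averaged with a user's other trips over the lifetime of the information.

## IV. Optimal Quotas for the Two-path Network

### A. The Cost of Path Diversity

For $x\in[0,1]$, define
$$\kappa(x)=(1-\gamma)^2\sum_{m\ge1}\lceil mx\rceil\gamma^{m-1}.$$
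Equivalently, $\kappa(x)=\mathbb E\lceil\Lambda x\rceil/\mathbb E\Lambda$, where $\Lambda$ is the geometric lifetime of a piece. Thus $\kappa$ counts the detours due during one lifetime, rounded up to a whole number.

The function $\kappa$ is left-continuous and strictly increasing. Just to the right of each reduced fraction $p/q\in[0,1)$, it jumps by
$$J_q=(1-\gamma)^2\sum_{m\ge1,\ q\mid m}\gamma^{m-1}=\frac{(1-\gamma)^2\gamma^{q-1}}{1-\gamma^q}.$$

**Theorem 2.** *For two paths, $\Phi(x)=c_H\kappa(x)$. Hence*
$$SW_q=\max_{0\le x\le1}\{\theta Q(x)-c_H\kappa(x)\}. \tag{8}$$
*Every maximiser is a rational number in $[0,1/2]$.*

*Proof.* Write $\sigma_t=1$ if $k_t=H$ and $\sigma_t=0$ otherwise. For $U$ uniform on $[0,1)$, the sequence
$$\sigma_t=\lfloor tx+U\rfloor-\lfloor(t-1)x+U\rfloor \tag{9}$$
is a rotation for $x$. Any $m$ consecutive slots contain at most $\lceil mx\rceil$ detours. By (4), $\Phi(x)\le c_H\kappa(x)$.

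For the reverse inequality, we may assume $x>0$. Fix $y\in(0,x)$ and a rotation attaining $\Phi(x)$. By the reverse Fatou lemma, some realisation has $e_t\le\Phi(x)$ for all $t$ and an upper frequency of detours greater than $y$. Its partial sums $S_t=\sum_{s=1}^t(\sigma_s-y)$ are unbounded above. They therefore have infinitely many *record times*, meaning times $t\ge1$ with $S_t>S_s$ for all $0\le s<t$.

At a record time $t$, the last $m$ slots contain more than $my$ detours for every $m\le t$. By (4),
$$\Phi(x)\ge c_H(1-\gamma)^2\sum_{m=1}^t\lceil my\rceil\gamma^{m-1}.$$
Letting $t\to\infty$ and then $y\uparrow x$ gives $\Phi(x)\ge c_H\kappa(x)$. Theorem 1 now yields (8).

Since $Q(x)=Q(1-x)$ and $\kappa$ is strictly increasing, every maximiser is at most $1/2$. Suppose a maximiser $x$ is irrational. Then $0<x<1/2$, and $Q'(x)>0$ by strict concavity. Let
$$y_M=\min_{1\le m\le M}\frac{\lceil mx\rceil}{m}.$$
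We have $y_M>x$, $y_M\downarrow x$, and $\lceil my_M\rceil=\lceil mx\rceil$ for all $m\le M$. Hence
$$\kappa(y_M)-\kappa(x)\le(1-\gamma)^2\sum_{m>M}m\gamma^{m-1}\le(M+1)\gamma^M.$$
For infinitely many $M$ we have $y_{M+1}<y_M$, and for these,
$$y_M-x>y_M-y_{M+1}\ge\frac1{M(M+1)}.$$
If such an $M$ is large enough, moving from $x$ to $y_M$ raises $\theta Q$ by at least $\theta Q'(x)/(2M(M+1))$. This exceeds $c_H(M+1)\gamma^M$, contradicting the optimality of $x$. ∎

The optimal flow is thus supported by a periodic schedule. For $x=2/5$, each user repeats $LLHLH$, and the five phases are equally populated.

There is no universal bound on the period. When $r=\gamma\to1$, the objective in (8) converges uniformly to a strictly concave function. By varying $c_H$, we can place the maximiser of that function anywhere in $(0,1/2)$.

### B. Uniqueness and Robustness

Under (5), a detour only just repays its cost, so staying on the $L$-path is also optimal. The jump $J_q$ leaves room to make the intended detours strictly profitable without attracting additional ones. In the next proposition users may have different private valuations, and each optimises for her own.

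**Proposition 3.** *Let $x=p/q\in(0,1)$ be in lowest terms. Use quotas $d_L=0$ and $d_H=d>0$, and reserve $\varepsilon=d\kappa(x)$. Suppose that $\varepsilon\le(1-\gamma)Q(0)$ and that every user's valuation $\theta'$ satisfies*
$$1-J_q<\frac{(1-\gamma)c_H}{\theta'd}<1. \tag{10}$$
*Then every optimal plan takes the $H$-path with limiting frequency $x$, and $x$ is the unique equilibrium flow. A user's loss is*
$$\ell'=c_Hx+\frac{\theta'd}{1-\gamma}\big(\kappa(x)-x\big).$$

*Proof.* We have $Q(y)\ge Q(0)$ for every flow $y$. The reserve is therefore always available, and a user's problem does not depend on the flow.

Let $\omega$ be the middle expression in (10). For any plan, (3) allows us to write
$$z_t=\gamma z_{t-1}+d\big(\kappa(x)-\sigma_t+w_t\big),\qquad w_t\ge0. \tag{11}$$
Put $S_T=\sum_{t=1}^T(\sigma_t-x)$ and $W_T=\sum_{t=1}^Tw_t$. Summing (11) gives
$$\sum_{t=1}^T(\theta'z_t+c_H\sigma_t)=T\ell'+\frac{\theta'd}{1-\gamma}\big(W_T-(1-\omega)S_T\big)+O(1). \tag{12}$$

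Let $t$ be a record time of $S$, and temporarily set $\sigma_s=1$ for $s\le0$. For every $m\ge1$, the last $m$ slots contain at least $\lfloor mx\rfloor+1$ detours. This number equals $\lceil mx\rceil+1$ if $q\mid m$, and $\lceil mx\rceil$ otherwise. By (4),
$$(1-\gamma)\sum_{j=0}^{t-1}\gamma^j\sigma_{t-j}+\gamma^t\ge\kappa(x)+J_q.$$
Unrolling (11) and using $z_t\ge0$ now gives
$$(1-\gamma)\sum_{j=0}^{t-1}\gamma^jw_{t-j}\ge J_q-\gamma^t.$$
Each record raises the running maximum of $S$ by at most $1$, so there are at least $S_T^+$ record times up to $T$. Summing over them yields $W_T\ge J_qS_T^+-\gamma/(1-\gamma)$. Therefore
$$W_T-(1-\omega)S_T\ge\min\{J_q-1+\omega,\ 1-\omega\}\,|S_T|-O(1).$$
The coefficient is positive by (10). By (12), every plan has loss at least $\ell'$, and equality requires $S_T/T\to0$.

Under the rotation (9) with greedy downloads, the induction in Proposition 2 gives
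$$z_t\le\frac{d}{1-\gamma}\left(\kappa(x)-\frac{e_t}{c_H}\right).$$
The time averages of $\sigma_t$ and $e_t/c_H$ both tend to $x$, so this plan attains $\ell'$. Thus $x$ is an equilibrium. By bounded convergence, any equilibrium flow equals the mean limiting frequency of its plans, which is $x$. ∎

This applies to every positive maximiser $x$ of (8), because
$$c_H\kappa(x)\le\theta\big(Q(x)-Q(0)\big)<\theta Q(0).$$
The last inequality follows from $f(x)+f(1-x)<2f(1)$. Any $d$ slightly above $(1-\gamma)c_H/\theta$ therefore meets both conditions for $\theta'=\theta$. As $d$ decreases to this value, the welfare of the unique equilibrium tends to $SW_q$. If the maximiser is $0$, the planner simply makes everything public.

## V. Efficiency Comparison

Fix $K$, $\gamma$ and $r$. Let $\rho_q$ and $\rho_a$ be the infima of $SW_q/SW^*$ and $SW_a/SW^*$ over the travel costs, $\theta$ and $N$. These ratios evaluate the planner's intended equilibrium. For $K=2$, Proposition 3 shows that $\rho_q$ is also the best achievable price of anarchy. For $K\ge3$ we do not claim uniqueness of equilibrium.

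**Theorem 3.** *In every instance,*
$$SW_q\ge SW_a\qquad\text{and}\qquad SW_q\ge SW^*-(1-\gamma)c_{\max}(x^*).$$
*Moreover,*
$$\rho_q\ge\max\{1/K,\ \gamma-\ln(1/r)\},$$
*whereas $\rho_a\to1/K$ as $\gamma\to1$ for fixed $K$ and $r$.*

*Proof.* The first two inequalities follow from (2), (7) and Lemma 1. Without any restriction the welfare is $\theta(N/K)f(1)$, while $SW^*\le\theta Nf(1)$. Hence both ratios are at least $1/K$.

Put $\lambda=\ln(1/r)$. If $k\ge2$ and $x_k^*>0$, then moving flow from path $k$ to path $1$ cannot improve the social optimum. Thus
$$c_k\le\theta\frac NKf'(x_k^*)\le\theta\frac NKf'(0)=\frac{\theta N\lambda}{K(1-\gamma)}.$$
It follows that $SW^*-SW_q\le\theta N\lambda/K$. Since $SW^*\ge\theta(N/K)f(1)$,
$$\frac{SW_q}{SW^*}\ge1-\frac{\lambda}{f(1)}=1-\lambda-(1-\gamma)\frac{\lambda}{e^\lambda-1}\ge\gamma-\lambda.$$

For the last claim, take $c_k=\theta N$ for every $k\ge2$. By (2), $SW_a\le\theta N/K$. Now send a flow $\sqrt{1-\gamma}$ along each costly path and let $\gamma\to1$. The mean travel cost tends to zero. Since $1-f(y)\le(1-\gamma)/(1-r^y)$, the pool size tends to $N$. Hence $SW^*\to\theta N$. ∎

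The bound on $\rho_q$ is useful when $\gamma$ and $r$ are near $1$, so that a single slot changes the pool little. Some condition of this kind is needed. Fix $\gamma$ and take $c_k=\theta N/(1-\gamma)$ for all $k\ge2$. Lemma 1 gives $SW_q\le\theta N/K$, while $SW^*\to\theta N$ as $r\to0$. Over all parameters, the worst case therefore remains $1/K$.

Table I compares the three mechanisms on two paths.

**Table I. Welfare cost of a flow $x$, in units of $c_H$**

| Mechanism | $x=1/10$ | $1/4$ | $1/3$ | $2/5$ | $1/2$ |
|---|---|---|---|---|---|
| Restriction without memory [1] | 1 | 1 | 1 | 1 | 1 |
| Quotas, $\gamma=0.5$ | 0.500 | 0.533 | 0.571 | 0.645 | 0.667 |
| Quotas, $\gamma=0.9$ | 0.154 | 0.291 | 0.369 | 0.442 | 0.526 |
| Side payments [1] | 0.100 | 0.250 | 0.333 | 0.400 | 0.500 |

For example, take $\theta N=2$, $c_H=1$, $\gamma=0.9$ and $r=0.5$. Without memory, restriction is not worthwhile and the welfare is $0.91$. Quotas that induce one detour in every four trips give $1.24$, against a social optimum of $1.28$.

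## VI. Extension to Impatient Users

Suppose users remember content but discount future payoffs by $\beta\in[0,1)$. The case $\beta=0$ gives the myopic preferences of [1]. A piece is now worth $\theta/(1-\beta\gamma)$ to the user who downloads it, so the quotas must grow.

**Proposition 4.** *Suppose $(1-\beta\gamma)\Phi(x)\le(1-\gamma)\theta Q(x)$, and replace $1-\gamma$ by $1-\beta\gamma$ in (5). Then there is a stationary state with flow $x$ in which every user minimises her discounted loss from her current backlog. The welfare per slot is at least*
$$\theta Q(x)-c\cdot x-(1-\beta\gamma)c_{\max}(x).$$

*Proof.* The hypothesis gives $\varepsilon\le A$. Multiply the inequality $z_t\ge\gamma z_{t-1}+\varepsilon-d_{k_t}$ by $\beta^{t-1}$ and sum. Every plan starting from backlog $z_0$ satisfies
$$\sum_{t\ge1}\beta^{t-1}(\theta z_t+c_{k_t})\ge\frac{\Phi(x)}{1-\beta}+\frac{\theta\gamma z_0}{1-\beta\gamma}.$$
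Let the users follow a rotation attaining $\Phi(x)$, with backlogs
$$z_t=\frac{(1-\beta\gamma)(\Phi(x)-e_t)}{(1-\gamma)\theta}.$$
These lie between $0$ and the reserved stock $\varepsilon/(1-\gamma)$. They satisfy $z_t=\gamma z_{t-1}+\varepsilon-d_{k_t}$, so greedy downloads maintain them and attain the lower bound from every slot onward. Finally,
$$\theta\,\mathbb Ez_t=\frac{1-\beta\gamma}{1-\gamma}\big(\Phi(x)-c\cdot x\big)\le(1-\beta\gamma)c_{\max}(x)$$
by Lemma 1. ∎

We do not claim that quotas are optimal for impatient users.

## VII. Conclusion

When users remember content, rewarding a detour with the whole pool can destroy path diversity. Capping the reward makes users take turns, with no payments and no record of their trips. For identical patient users, such quotas are optimal among time-invariant mechanisms that see only the current path. On two paths their cost is a Hecke–Mahler series, which connects the costs of the two mechanisms in [1].

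Two extensions remain open. One is the optimal design for widely different private valuations, since Proposition 3 covers only a band of them. The other is to allow calendar-dependent menus and flows, to which the repetition argument of Lemma 2 does not apply.
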